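\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Lower Bounds for Distance-Based Density Estimators in BHV Tree Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel density estimators on the Billera--Holmes--Vogtmann space of phylogenetic trees are built from geodesic distances. Takazawa and Sei proved that one such estimator is uniformly consistent. In Euclidean space, a change of kernel would then give faster uniform rates for smoother densities. We show that this fails in tree space for every \emph{distance-based} estimator, that is, every estimator whose value at $x$ depends on the sample only through its distances from $x$.

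For each fixed number $n\ge5$ of taxa, we construct two log-concave densities, analytic in the edge lengths, such that every distance-based estimator from $N$ trees has sup-norm risk at least of order $(\log N/N)^{1/n}$ under one of them. The estimator of Takazawa and Sei attains this rate for all bounded Lipschitz densities with a first moment, so it is rate-optimal among distance-based estimators. Integrated loss is also affected. For $n\ge7$, on a finite-dimensional family that can be estimated at rate $N^{-1/2}$, every distance-based estimator has worst-case $L^1$ risk at least of order $N^{-\gamma_n}$, where $\gamma_n\sim2(\log_2n)/n$.
\end{abstract}

\section{Introduction}

A phylogenomic study typically produces many trees on the same taxa, and their variation is itself of scientific interest. Billera--Holmes--Vogtmann (BHV) tree space \cite{BHV} allows such a collection to be treated as a sample from a density. For rooted trees on $n$ taxa, the space has dimension $p=n-2$ and consists of $(2n-3)!!$ orthants. Working orthant by orthant is unattractive, whereas geodesic distances can be computed in polynomial time \cite{OP}. It is therefore natural to estimate the density at a tree $x$ from the distances between $x$ and the observed trees.

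Weyenberg et al.\ \cite{W14,W17} introduced Gaussian-type kernel estimators on tree space. Takazawa and Sei \cite{TS} showed that normalizing the kernel at the data points causes a bias at orthant boundaries that does not vanish. They normalized at the evaluation point instead and proved uniform consistency. They also asked whether kernels better suited to the geometry would have better asymptotic properties. In $\R^p$, only the radial profile of the kernel needs to be changed: higher-order radial kernels attain the optimal uniform rate $(\log N/N)^{\beta/(2\beta+p)}$ for every H\"older smoothness $\beta$.

The closest earlier negative result is due to Cattaneo, Titiunik and Yu \cite{CTY}. They considered bivariate regression along a rectifiable boundary curve, with estimators that use only the distance to the evaluation point. They proved that the best uniform rate is $N^{-1/4}$, up to logarithmic factors, regardless of smoothness. The idea of a minimax bound over all distance-based estimators is theirs. Bertin and Klutchnikoff \cite{BK} showed that local polynomial density estimators with a scalar bandwidth can be suboptimal at an exponential cusp. On the positive side, higher smoothness can be exploited on complicated domains by using coordinates \cite{BKO}, and on suitable metric spaces by using the spectral calculus of an operator \cite{CGKPP}.

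In this paper, we determine how far the uniform consistency theorem of \cite{TS} can be improved using distances to the evaluation point. For $n\ge5$, the best uniform rate is exactly the Lipschitz rate $(\log N/N)^{1/n}$, and their estimator attains it. The lower bound holds even when the truth is known to be one of two analytic log-concave densities, neither of which depends on $N$. For $n=3,4$, we obtain the exponent $1/n$ on a finite-dimensional family. For $n\ge7$, the loss occurs on a large enough set to force an $L^1$ risk of at least $N^{-O((\log n)/n)}$ on that family. Distance-based estimators thus suffer from the curse of dimensionality even in a parametric problem.

Compared with \cite{CTY}, these results reach arbitrarily high dimension, identify the logarithmic factor, need only two fixed hypotheses for the sharp bound, and cover integrated loss. The main difficulty is that a smooth perturbation with a slope of order one cannot be confined to a small neighborhood of $x$. Its averages over large spheres around $x$ must cancel, to an order that grows with the dimension. We obtain this cancellation by combining several unresolved vertices of a tree.

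\section{Preliminaries}

Throughout, $n\ge3$ is fixed, $p=n-2$, and
\[
\kappa=\lfloor n/2\rfloor,\qquad\text{so that}\qquad 2\kappa\ge p+1 .
\]
The letters $c,C$ denote positive constants that may depend on $n$ and may change between occurrences. Bounds involving the sample size $N$ are asserted for all sufficiently large $N$.

\subsection{BHV tree space}

Let $\mathcal E$ be the set of nontrivial clusters of $n$ taxa. Tree space $\T_n$ consists of the vectors $y\in\R_{\ge0}^{\mathcal E}$ whose support is a compatible set of clusters. It carries the induced length metric $d$, which is CAT(0) \cite{BHV}, and the measure $\nu$ that is Lebesgue measure on each $p$-dimensional orthant. We write $|y|=d(0,y)$, which is the Euclidean norm of $y$. A \emph{linear} or \emph{polynomial} function means the restriction of such a function on $\R^{\mathcal E}$.

Each closed orthant is isometrically embedded, so
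\begin{equation}\label{eq:volume}
\nu\{y:d(x,y)\le r\}\le Cr^p .
\end{equation}
Conversely, every $x$ is the apex of a translate of $\R_{\ge0}^p$ inside a maximal orthant. Along a geodesic, each coordinate is the positive part of an affine function of time \cite{OP}. In particular, the coordinates are convex functions.

Let $F$ be the set of internal edges of a rooted tree whose internal vertices have $n_1,n_2,\ldots$ children. The \emph{star} of $F$ consists of the trees whose edges are all compatible with $F$. It is the common zero set of the remaining coordinates, so it is convex. Since each vertex is resolved independently, the star is isometric to
\[
\R_{\ge0}^F\times\Y,\qquad \Y=\T_{n_1}\times\T_{n_2}\times\cdots,
\]
where $\T_2$ is a point. On the star, $\nu$ is the product measure. We use $d$ and $\nu$ for $\Y$ as well.

The space $\Y$ is a Euclidean cone \cite[Chapter I.5]{BH}. Hence
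\begin{equation}\label{eq:cone}
d(t\xi,y)^2=|y|^2-2t\langle\xi,y\rangle+t^2|\xi|^2\qquad(t\ge0),
\end{equation}
where $\langle\xi,y\rangle=|\xi||y|\cos\theta$, and $\theta$ is the distance between the two directions in the unit sphere, truncated at $\pi$. This bracket is additive over the factors of a product.

The space $\T_3$ is the $3$-spider, with coordinates $y_1,y_2,y_3$. If $e_1$ is the unit point on its first leg, then $\langle e_1,y\rangle=y_1-y_2-y_3$. The unit sphere of $\T_4$ is the Petersen graph with edges of length $\pi/2$.

\subsection{Kernel density estimator and distance-based estimators}

Let $X_1,\ldots,X_N$ be an i.i.d.\ sample from a density $f$ on $\T_n$. The estimator of \cite{TS} is
\begin{equation}\label{eq:kde}
\hat f_{N,h}(x)=\frac1N\sum_{i=1}^NK_2(x\mid X_i,h),\qquad
K_2(x\mid y,h)=\frac{e^{-d(x,y)^2/(2h^2)}}{Z_h(x)},
\end{equation}
where $Z_h(x)=\int e^{-d(x,y)^2/(2h^2)}\,d\nu(y)$.

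\begin{definition}
An estimator $\hat f_N$ is \emph{distance-based} if, for some measurable real function $T_N$,
\[
\hat f_N(x)=T_N\big(x;\,d(x,X_1),\ldots,d(x,X_N)\big)\qquad\text{for all }x\in\T_n .
\]
\end{definition}

The dependence on $x$ is arbitrary, so the estimator may use the geometry around $x$ in full. Besides \eqref{eq:kde}, the definition covers signed kernels whose profile varies with $x$, nearest-neighbor estimators, local polynomial fits in the distance, and bandwidths selected at $x$ from the distances to $x$. It does not cover weights that depend on the location of $X_i$, or tuning that uses distances between sample points.

\subsection{A parametric family of log-concave densities}

Let $f_0$ be the density proportional to $\exp(-\sum_ey_e-|y|^2/2)$. Define
\[
V=\Big\{v=Pe^{-|y|^2}: P\text{ is a polynomial of degree at most }2n^2,\ \int v\,d\nu=0\Big\}.
\]
We equip this finite-dimensional space with the norm $\|\cdot\|_2$ of $L^2(\nu)$, and set
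\[
\M=\{f_0+v: v\in V,\ \|v\|_2\le\varepsilon\}.
\]
Let $\mathcal L(C_0)$ be the class of $C_0$-Lipschitz densities with $f\le C_0$ and $\int|y|f\,d\nu\le C_0$.

\begin{proposition}\label{prop:model}
If $\varepsilon>0$ is small enough, every $f\in\M$ is a log-concave density with $1/2\le f/f_0\le3/2$, and $\M\subseteq\mathcal L(C_0)$ for some $C_0$. Moreover, there is an estimator $\tilde f_N$ with
\[
\sup_{f\in\M}\E_f\big(\|\tilde f_N-f\|_1+\|\tilde f_N-f\|_\infty\big)^2\le C/N .
\]
\end{proposition}

\begin{proof}
Fix an orthonormal basis $(v_j)$ of $V$ and polynomials representing its elements. On $\R_{\ge0}^{\mathcal E}$, the function $v/f_0$ and its first two derivatives are then uniformly $O(\varepsilon)$. For small $\varepsilon$, the function $-\log(f_0+v)$ is therefore convex there and increasing in each coordinate. The coordinates are convex on $\T_n$, so $f_0+v$ is log-concave. It is Lipschitz because the inclusion $\T_n\to\R^{\mathcal E}$ is $1$-Lipschitz, and the other two conditions defining $\mathcal L(C_0)$ are clear.

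Finally, the coefficient of $v_j$ in $f-f_0$ has the unbiased estimator $N^{-1}\sum_iv_j(X_i)-\int v_jf_0\,d\nu$, whose variance is at most $C/N$.
\end{proof}

We fix such an $\varepsilon$, and write $\Pi$ for the uniform distribution on the ball $\M$. The members of $\M$ are analytic in the edge lengths, with bounded derivatives of every order. A lower bound on $\M$ therefore applies to H\"older balls of any smoothness and sufficiently large radius.

\section{Optimal Rate of Uniform Convergence}\label{sec:uniform}

In this section, we first give a condition under which a perturbation of the density is nearly undetectable from the distances to a point. We then construct such perturbations and derive the optimal rate.

\subsection{Information carried by distances}

The mechanism can be seen on the smallest tree space.

\begin{example}\label{ex:spider}
On $\T_3$, let
\[
A(y)=y_1-\tfrac12(y_2+y_3),\qquad P(t,y)=3A(y)-2t ,
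\]
and take $x=te_1$. Then $P(t,x)=t$. For $r>t$, there are three points at distance $r$ from $x$, and the values of $P$ at these points sum to
\[
(t+3r)+2\big(-\tfrac32(r-t)-2t\big)=0 .
\]
For $r<t$, there are two points and the sum is $2t$. Thus
\begin{equation}\label{eq:example}
\int\varphi\big(d(x,y)^2\big)P(t,y)\,d\nu(y)=2t\int_0^t\varphi(r^2)\,dr=O(t^2)
\qquad(\varphi\in C_c^\infty(\R)).
\end{equation}
Seen through distances from $x$, this affine function looks like a bump of height and width of order $t$.
\end{example}

In general, let $Y$ have density $f_0$. For a function $u$ with $u/f_0$ bounded, define
\[
w_x[u](Y)=\E\big[(u/f_0)(Y)\,\big|\,d(x,Y)\big],\qquad
\|u\|_x^2=\int w_x[u]^2f_0\,d\nu .
\]
When $f_0+u$ is a density, $1+w_x[u]$ is the likelihood ratio of the distance from $x$ under $f_0+u$ against $f_0$. Le Cam's two-point method \cite{Tsy} takes the following form.

\begin{lemma}\label{lem:lecam}
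Let $q\ge1$. Suppose that $u\in V$ satisfies $\|u\|_2\le\varepsilon/2$ and $N\|u\|_x^2\le1/4$. Then every distance-based estimator satisfies
\[
\int\E_f|\hat f_N(x)-f(x)|^q\,d\Pi(f)\ge2^{-q-2-\dim V}|u(x)|^q .
\]
\end{lemma}

\begin{proof}
Let $\|v\|_2\le\varepsilon/2$. Both $f_0+v$ and $f_0+v+u$ belong to $\M$. Since $1+w_x[v]\ge1/2$, the $\chi^2$-divergence between their laws of $d(x,X_1)$ is at most $2\|u\|_x^2$. The laws of the $N$ distances are therefore within total variation distance $\frac12(e^{1/2}-1)^{1/2}\le\frac12$. Hence the two risks sum to at least $\frac12(|u(x)|/2)^q$. Now integrate over $v$. The half-radius ball has $\Pi$-measure $2^{-\dim V}$, and each member of $\M$ is counted at most twice.
\end{proof}

The next lemma shows that cancellation to a finite order is enough to reproduce the effect of Example~\ref{ex:spider}. Fix a star $\R_{\ge0}^F\times\Y$ and an integer $m\ge1$, and put
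\[
J=m+\kappa,\qquad \psi(z)=\prod_{e\in F}z_e^{J+1}e^{-z_e^2}.
\]

\begin{lemma}\label{lem:local}
Let $\xi\in\Y$ with $|\xi|\le1$. Let $Q(t,y)$ be a polynomial in $t$ and the coordinates of $\Y$, with no monomial of total degree less than $m$. Suppose that, for every $\varphi\in C_c^\infty(\R)$,
\begin{equation}\label{eq:blind}
\int_\Y\varphi\big(d(t\xi,y)^2\big)Q(t,y)e^{-|y|^2}\,d\nu(y)=O(t^J)\qquad(t\downarrow0).
\end{equation}
Define $u_t(z',y)=\psi(z')Q(t,y)e^{-|y|^2}$ on the star, and $u_t=0$ elsewhere. Then, for $0<t\le1$, $z\in[1,2]^F$ and $x=(z,t\xi)$,
\begin{equation}\label{eq:decay}
|w_x[u_t]|\le Ct^m\big(1+d(x,\cdot)/t\big)^{-\kappa}\quad\nu\text{-a.e.},
\qquad \|u_t\|_x^2\le Ct^{p+2m}.
\end{equation}
Here $C$ depends only on $n$, $m$, and bounds for the degree and the coefficients of $Q$.
\end{lemma}

Appendix~\ref{app:uniform} contains the proof. Note that $\prod_{e\in F}y_e$ vanishes outside the star. Thus $u_t$ is a polynomial times $e^{-|\cdot|^2}$ on all of $\T_n$.

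\subsection{Linear functions with vanishing moments}

For a linear function $L$ on $\Y$, define
\[
m_j(L)=\int_{|\omega|=1}L(\omega)\langle\xi,\omega\rangle^j\,d\sigma(\omega),
\]
where $\sigma$ is the surface measure on the unit sphere of $\Y$. In Euclidean space, $m_1(L)$ is a positive multiple of $L(\xi)$. In products of tree spaces, even many moments together may fail to determine $L(\xi)$.

\begin{lemma}\label{lem:moments}
For every $k\ge0$, there is a unit vector $\xi\in\T_4\times\T_3^k$ such that the linear map
\[
L\longmapsto\big(L(\xi),m_0(L),\ldots,m_{k+2}(L)\big)\in\R^{k+4}
\]
is surjective.
\end{lemma}

The proof, in Appendix~\ref{app:uniform}, starts from a computation on the Petersen graph. Each additional spider then frees one more moment.

\subsection{Rate optimality of the kernel density estimator}

We can now state the main lower bound. Probabilities involving suprema refer to the completed sample space.

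\begin{theorem}\label{th:uniform}
\leavevmode
\begin{enumerate}
\item Let $n\ge5$. There exist $f_1\in\M$ and $c>0$ such that every sequence of distance-based estimators satisfies
\[
\liminf_{N\to\infty}\ \sum_{i=0}^1\Pr\nolimits_{f_i}\bigg(\|\hat f_N-f_i\|_\infty\ge c\Big(\frac{\log N}{N}\Big)^{1/n}\bigg)\ge1 .
\]
\item Let $n\ge3$. Every distance-based estimator satisfies
\[
\sup_{f\in\M}\ \sup_{x\in\T_n}\E_f|\hat f_N(x)-f(x)|\ge cN^{-1/n}.
\]
\end{enumerate}
\end{theorem}

Both bounds are attained by \eqref{eq:kde}. The next statement is a quantitative form of the argument in \cite{TS}, where the stochastic term is bounded almost surely at the same order.

\begin{proposition}\label{prop:upper}
Let $n\ge3$. Uniformly over $f\in\mathcal L(C_0)$, with $C$ depending on $n$ and $C_0$,
\begin{align*}
\sup_x\E_f|\hat f_{N,h}(x)-f(x)|^2&\le CN^{-2/n}&&\text{if }h=N^{-1/n},\\
\E_f\|\hat f_{N,h}-f\|_\infty&\le C(\log N/N)^{1/n}&&\text{if }h=(\log N/N)^{1/n}.
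\end{align*}
\end{proposition}

Both results are proved in Appendix~\ref{app:uniform}. Together they give the following.

\begin{corollary}
Let $n\ge5$ and $\{f_0,f_1\}\subseteq\mathcal G\subseteq\mathcal L(C_0)$. Then
\[
\inf_{\hat f_N\text{ distance-based}}\ \sup_{f\in\mathcal G}\ \E_f\|\hat f_N-f\|_\infty\asymp\Big(\frac{\log N}{N}\Big)^{1/n},
\]
and the estimator \eqref{eq:kde} with $h=(\log N/N)^{1/n}$ attains this rate.
\end{corollary}

Thus, for a distance-based estimator, knowing that the density is either $f_0$ or $f_1$ gives no better uniform rate than knowing only that it belongs to $\mathcal L(C_0)$.

\section{Lower Bounds for Integrated Error}\label{sec:integrated}

The points used in Theorem~\ref{th:uniform} have about $n/2$ short edges, so they occupy very little volume. In this section, we show that about $\log_2n$ short edges suffice if we allow perturbations of higher degree. Near a tree with $k$ trifurcations, products over subsets of the trifurcations provide exponentially many perturbations to combine.

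Call an integer $k$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
2k+1\le n\qquad\text{and}\qquad\binom{k}{2l}>l+\frac p4\quad\text{for some integer }l\ge1 .
\end{equation}
For $n\ge7$, the value $k=\lfloor(n-1)/2\rfloor$ is admissible with $l=1$. Let $k_n$ be the least admissible value. The largest binomial coefficient in \eqref{eq:admissible} has order $2^k/\sqrt k$, so $k_n\sim\log_2n$ as $n\to\infty$.

\begin{theorem}\label{th:integrated}
Let $n\ge7$, let $k$ be admissible, and let $1\le q<\infty$. There is $c=c(n,q)>0$ such that every distance-based estimator satisfies
\[
\int\E_f\bigg[\int_{|x|\le2\sqrt n}|\hat f_N(x)-f(x)|^q\,d\nu(x)\bigg]d\Pi(f)\ge cN^{-\frac{(q+1)k}{p+2k}} .
\]
In particular,
\[
\sup_{f\in\M}\E_f\|\hat f_N-f\|_1\ge cN^{-\gamma_n},\qquad
\gamma_n=\frac{2k_n}{n-2+2k_n}\sim\frac{2\log_2n}{n}.
\]
\end{theorem}

Appendix~\ref{app:integrated} contains the proof.

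\begin{example}
For $n=100$, we have $k_n=7$. The worst-case $L^1$ risk of a distance-based estimator on $\M$ is then at least of order $N^{-1/8}$, and its worst-case mean integrated squared error is at least of order $N^{-3/16}$. The estimator in Proposition~\ref{prop:model} attains $N^{-1/2}$ and $N^{-1}$, respectively. For $n=1000$, we have $k_n=11$ and $\gamma_n<1/46$.
\end{example}

\begin{remark}[Other base densities]
The proofs of Theorems~\ref{th:uniform} and~\ref{th:integrated} use only that
\begin{equation}\label{eq:base}
ce^{-3|y|^2/5}\le f_0(y)\le C .
\end{equation}
The lower bounds therefore hold in arbitrarily small parametric neighborhoods of any density satisfying \eqref{eq:base}. Our choice of $f_0$ serves to make the family analytic and log-concave.
\end{remark}

\section{Conclusion}

For $n\ge5$, the boundary correction of \cite{TS} already gives the best uniform rate available from distances to the evaluation point. A kernel estimator with a faster rate on smooth classes must use further information about the sample. Diffusion kernels, which are discussed in \cite{TS}, are not excluded by our bounds.

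Several questions remain. For $n=3,4$, our upper and lower bounds on the sup-norm risk differ by a logarithmic factor. For the $L^1$ risk over $\M$ on the ball of Theorem~\ref{th:integrated}, the best distance-based exponent lies between $1/n$ and $\gamma_n$, and we have not determined it. Our bounds also do not cover global tuning, such as cross-validation, that shares information between evaluation points. Finally, we have not tracked how the constants depend on $n$.

\appendix

\section{Proof of Results in Section \ref{sec:uniform}}\label{app:uniform}

\subsection{Lemmas}

By \eqref{eq:volume} and $2\kappa\ge p+1$, summation over dyadic shells gives
\begin{equation}\label{eq:shell}
\int_{d(x,y)\ge\delta}\big(1+d(x,y)/t\big)^{-2\kappa}\,d\nu(y)\le\frac{Ct^p}{1+\delta/t}\qquad(\delta\ge0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The second bound in \eqref{eq:decay} follows from the first and \eqref{eq:shell}. On the ball $d(x,\cdot)\le2t$, points $(z',y)$ of the star have $|y|\le3t$, so $|u_t/f_0|\le Ct^m$. It remains to treat distances $r>2t$.

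\emph{The image of $u_t\nu$ under the distance.}
Extend $\psi$ by zero to $\R^F$. The extension is of class $C^J$. Regard $u_t$ as a function on the $p$-dimensional cone $\R^F\times\Y$ with apex $(z,0)$. In polar coordinates, a point is $(z+R\omega_0,R\omega_1)$ and the measure is $R^{p-1}\,dR\,d\sigma(\omega)$. Put $s=\langle\xi,\omega_1\rangle$, so that $|s|\le|\xi|\le1$. By \eqref{eq:cone}, the distance $r$ from $x$ satisfies
\[
r^2=R^2-2tRs+t^2|\xi|^2 .
\]
For $r\ge2t$, this equation has exactly one positive solution. With $\tau=t/r$, it is
\[
R=r\eta,\qquad \eta=\tau s+\rho,\qquad \rho=\sqrt{1-\tau^2(|\xi|^2-s^2)},
\]
and $\partial R/\partial r=1/\rho$ for fixed $t$. Hence the image of $u_t\nu$ under $d(x,\cdot)$ has density $G(r,t/r)$ on $(2t,\infty)$, where
\[
G(r,\tau)=r^{p-1}\int\psi(z+r\eta\omega_0)\,Q(\tau r,r\eta\omega_1)\,e^{-r^2\eta^2|\omega_1|^2}\,\frac{\eta^{p-1}}{\rho}\,d\sigma(\omega).
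\]

\emph{Derivative bounds.}
Let $0\le\tau\le\min(1/2,1/r)$. Then $\eta$ and $\rho$ lie in $[1/3,3/2]$, and their $\tau$-derivatives up to order $J$ are bounded. Every monomial of $Q(\tau r,r\eta\omega_1)$ contains the factor $r^m$, and this persists under differentiation in $\tau$. Also, $|R-r|\le\tau r\le1$, so the point $(z+R\omega_0,R\omega_1)$ has norm at least $r-C$. The Gaussian factors are thus at most $e^{-(r-C)_+^2}$, which absorbs any further powers of $1+r$. Therefore $G$ has continuous $\tau$-derivatives up to order $J$, and
\begin{equation}\label{eq:derivative}
|\partial_\tau^JG(r,\tau)|\le Cr^{p-1+m}e^{-2r^2/3}.
\end{equation}

\emph{Vanishing of the lower derivatives.}
Take $\varphi\in C_c^\infty((0,\infty))$ and set
\[
\tilde\varphi(a)=\int\varphi(|z'-z|^2+a)\psi(z')\,dz',
\]
with $\tilde\varphi=\varphi$ if $F$ is empty. On $[0,\infty)$, this function agrees with an element of $C_c^\infty(\R)$. By Fubini's theorem and \eqref{eq:blind} applied to $\tilde\varphi$,
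\[
\int\varphi(r^2)G(r,t/r)\,dr=O(t^J).
\]
Expanding in $t$ gives $\int\varphi(r^2)r^{-j}\partial_\tau^jG(r,0)\,dr=0$ for $j<J$. Since $\varphi$ is arbitrary, $\partial_\tau^jG(r,0)=0$ for all $r>0$ and $j<J$. Taylor's theorem and \eqref{eq:derivative} now yield
\[
|G(r,t/r)|\le C(t/r)^Jr^{p-1+m}e^{-2r^2/3}\qquad(r>2t).
\]

Finally, restrict $f_0\nu$ to a translated orthant with apex $x$. By \eqref{eq:base}, the image of $f_0\nu$ under $d(x,\cdot)$ dominates $cr^{p-1}e^{-2r^2/3}\,dr$. Thus, at distance $r>2t$, we have $|w_x[u_t]|\le C(t/r)^Jr^m=Ct^m(t/r)^\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Rescaling $\xi$ does not affect surjectivity, so we ignore its norm. We use induction on $k$.

\emph{The case $k=0$.}
Place $\xi$ on an edge $ee'$ of the Petersen graph, at distance $\alpha\in(0,\pi/2)$ from $e$ and $\beta=\pi/2-\alpha$ from $e'$. Let $U$ and $U'$ be the pairs of other neighbors of $e$ and $e'$, and let $W$ consist of the remaining four vertices. Each vertex of $U\cup U'$ has two neighbors in $W$. Each vertex of $W$ has one neighbor in each of $U$, $U'$ and $W$, and its distance from $\xi$ exceeds $\pi$.

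The coordinates indexed by $U\cup U'\cup W$ vanish at $\xi$, whereas $\xi_e\ne0$. It suffices to show that their vectors $(m_0,m_1,m_2)$ span $\R^3$.

Let $\theta$ be the angle from $\xi$. We replace $1,\cos\theta,\cos^2\theta$ by the equivalent basis consisting of $1$ and the two components of
\[
g(\theta)=(1+\cos\theta,\ \sin^2\theta).
\]
Note that $g(\pi)=0$. On an edge parametrized by $\tau\in[0,\pi/2]$, the two nonzero coordinates are $\cos\tau$ and $\sin\tau$. Every coordinate therefore has integral $3$. Let $I_U,I_{U'},I_W\in\R^2$ be the integrals of $g(\theta)$ against one coordinate from each class. We must show that these three points are not collinear.

The adjacencies above give
\begin{align*}
I_U&=\int_0^{\pi/2}g(\alpha+\tau)\sin\tau\,d\tau+2\int_0^\beta g(\pi-\beta+\tau)\cos\tau\,d\tau,\\
I_W&=\int_0^\beta g(\pi-\beta+\tau)\sin\tau\,d\tau+\int_0^\alpha g(\pi-\alpha+\tau)\sin\tau\,d\tau,
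\end{align*}
and $I_{U'}$ is $I_U$ with $\alpha$ and $\beta$ interchanged. Evaluating the integrals, we obtain
\begin{align*}
I_U&=\Big(1+\tfrac32\cos\alpha-(\tfrac\pi4+\beta)\sin\alpha,\ \ \tfrac13(1+\cos^2\alpha-2\sin\alpha\cos\alpha+4\cos\alpha)\Big),\\
I_W&=\Big(2-\sin\alpha-\cos\alpha-\tfrac12(\beta\cos\alpha+\alpha\sin\alpha),\ \ 1-\tfrac23(\sin\alpha+\cos\alpha)\Big).
\end{align*}
As $\alpha\downarrow0$,
\[
I_U-I_W=\big(\tfrac32+\tfrac\pi4,\ \tfrac53\big)+O(\alpha),\qquad
I_{U'}-I_W=\alpha\big(1,\ \tfrac43\big)+O(\alpha^2).
\]
The determinant of these two vectors is $(1+\pi)\alpha/3+O(\alpha^2)$, which is nonzero for small $\alpha$.

\emph{The induction step.}
Consider the tilted mean
\[
H_{\xi,L}(s)=\frac{\int L(y)\,e^{s\langle\xi,y\rangle-|y|^2/2}\,d\nu(y)}{\int e^{s\langle\xi,y\rangle-|y|^2/2}\,d\nu(y)} .
\]
By polar integration, the coefficient of $s^i$ in the numerator is a positive multiple of $m_i(L)$. Division by the denominator acts on Taylor coefficients by an invertible triangular map. We may therefore replace the moments in the statement by the Taylor coefficients of $H_{\xi,L}$ at $0$.

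Let $A$ be the function of Example~\ref{ex:spider}, and let $\Phi$ be the standard normal distribution function. Integration over the three legs gives
\[
H_{e_1,A}(s)=\frac{s}{1+\Phi(-s)}=\frac{2s}{3}\sum_{i\ge0}\Big(\frac{2\zeta}{3}\int_0^se^{-v^2/2}\,dv\Big)^i,
\qquad\zeta=(2\pi)^{-1/2}.
\]
For $j\ge1$, the coefficient $h_j$ of $s^j$ is a polynomial in $\zeta$ with rational coefficients and leading term $(2/3)^j\zeta^{j-1}$. Since $\pi$ is transcendental, $h_j\ne0$.

Suppose that the claim holds for $\xi\in\T_4\times\T_3^{k-1}$, and put $j=k+2$. On the product with one more spider, take
\[
\xi'=(\xi,ae_1),\qquad L'(y,y')=L(y)+\lambda a^{-j}A(y'),
\]
where $a>0$ and $\lambda\in\R$. The tilted measure is a product, so
\[
L'(\xi')=L(\xi)+\lambda a^{1-j},\qquad
H_{\xi',L'}(s)=H_{\xi,L}(s)+\lambda a^{-j}H_{e_1,A}(as).
\]
Consider the linear map that sends $(L,\lambda)$ to $L'(\xi')$ and the coefficients of $s^0,\ldots,s^j$ in $H_{\xi',L'}$. It converges as $a\to\infty$. In the limit, $\lambda$ affects only the last coefficient, to which it adds $\lambda h_j$. The limit is surjective, by the induction hypothesis and $h_j\ne0$. Surjectivity is an open condition, so the claim holds for large $a$.
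\end{proof}

The last lemma turns polynomial identities such as \eqref{eq:example} into perturbations in $V$.

\begin{lemma}\label{lem:spiders}
Consider a star with $\Y=\T_3^k$, $k\ge1$, and let $\xi=(\alpha_1e_1,\ldots,\alpha_ke_1)$ with $|\xi|\le1$. Let $P(t,y)$ be a homogeneous polynomial of degree $k$ such that $P(1,\xi)=1$ and
\begin{equation}\label{eq:blindP}
\int_\Y\varphi\big(d(t\xi,y)^2\big)P(t,y)\,d\nu(y)=O(t^{k+\kappa})\qquad\text{for all }\varphi\in C_c^\infty(\R).
\end{equation}
Then, for $0<t\le c$, $z\in[1,2]^F$ and $x=(z,t\xi)$, there is $u\in V$ with
\[
\|u\|_2\le C,\qquad u(x)\ge ct^k,\qquad\|u\|_x^2\le Ct^{p+2k}.
\]
The constants depend only on $n$ and a bound for the coefficients of $P$.
\end{lemma}

\begin{proof}
Take $m=k$ and $J=k+\kappa$. On a product of spiders, $b(y)=\langle\xi,y\rangle$ is linear. Hence
\[
Q(t,y)=P(t,y)\sum_{j<J}\frac{(2tb(y))^j}{j!}
\]
is a polynomial with no monomial of degree less than $k$, and $Q(t,t\xi)\ge t^k$. By \eqref{eq:cone}, for $t\le1$,
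\[
\Big|Q(t,y)e^{-|y|^2}-e^{t^2|\xi|^2}P(t,y)e^{-d(t\xi,y)^2}\Big|\le Ct^J(1+|y|)^{k+J}e^{2|y|-|y|^2}.
\]
Applying \eqref{eq:blindP} to $\varphi(a)e^{-a}$ therefore gives \eqref{eq:blind}.

The function $u_t$ of Lemma~\ref{lem:local} satisfies the three required bounds. Since $2k+1\le n$, we have $J\le n$, and its polynomial factor has degree at most $(n+1)(n-2)+2n\le2n^2$. It remains to make its integral zero. We have
\[
\Big|\int u_t\,d\nu\Big|=\Big|\int w_x[u_t]f_0\,d\nu\Big|\le\|u_t\|_x\le Ct^{k+p/2}.
\]
Subtracting the appropriate multiple of $e^{-|\cdot|^2}$ changes $u_t(x)$, $\|u_t\|_2$ and $\|u_t\|_x$ by $O(t^{k+p/2})$. The three bounds therefore persist for small $t$.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
\emph{Construction for $n\ge4$.}
Write $n=2k+4+\iota$ with $\iota\in\{0,1\}$, so that $\kappa=k+2$. Choose a rooted tree that has one vertex with four children, $k$ vertices with three children, and $\iota$ vertices with two children. It has $n$ leaves and $|F|=k+\iota$ internal edges, and its star has $\Y=\T_4\times\T_3^k$. In particular, $F\ne\emptyset$ when $n\ge5$.

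By Lemma~\ref{lem:moments}, there are a unit vector $\xi$ and a linear function $L$ with
\[
L(\xi)=1,\qquad m_0(L)=\cdots=m_\kappa(L)=0 .
\]
Expand $\varphi(|y|^2+t^2-2t\langle\xi,y\rangle)$ around $|y|^2+t^2$ to order $\kappa$. Each term is a radial function times $\langle\xi,y\rangle^j$ with $j\le\kappa$, so its integral against $Le^{-|y|^2}$ vanishes. The remainder is $O(t^{\kappa+1}|y|^{\kappa+1})$. Thus \eqref{eq:blind} holds with $Q=L$ and $m=1$.

Let $u$ be a small positive multiple of $\psi(z')L(y)e^{-|y|^2}$. This function does not depend on $t$. It belongs to $V$ because $m_0(L)=0$, and we may assume that $f_1=f_0+u\in\M$. By Lemma~\ref{lem:local}, for all $x=(z,t\xi)$ with $z\in[1,2]^F$ and $0<t\le1$,
\begin{equation}\label{eq:fixed}
u(x)\ge c_1t,\qquad|w_x[u]|\le Ct\big(1+d(x,\cdot)/t\big)^{-\kappa},\qquad\|u\|_x^2\le Ct^n ,
\end{equation}
where $c_1>0$ is a constant.

\emph{Part 2.}
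Take $t=N^{-1/n}$. For $n\ge4$, use the function $u$ in \eqref{eq:fixed}. For $n=3$, use the function given by Example~\ref{ex:spider} and Lemma~\ref{lem:spiders}, with $F=\emptyset$ and $k=\kappa=1$. In both cases, a small constant multiple of $u$ satisfies the assumptions of Lemma~\ref{lem:lecam} and has value at least $ct$ at $x$. The claim follows with $q=1$.

\emph{Part 1.}
We use the second-moment method for mixtures \cite{IS}, applied to auxiliary densities that imitate $f_1$ as seen from different points. Let
\[
t=(a\log N/N)^{1/n},\qquad M=\lfloor t^{-1/2}\rfloor,
\]
where $a>0$ will be chosen small. Since $F\ne\emptyset$, there are points $x_i=(z_i,t\xi)$, $1\le i\le M$, with $z_i\in[1,2]^F$ and mutual distances at least $\sqrt t$. Put
\[
w_i=w_{x_i}[u],\qquad g_i=(1+w_i)f_0 .
\]
We have $|w_i|\le1/2$ and $\int w_if_0\,d\nu=0$, so $g_i$ is a density. By the definition of $w_i$, the distance from $x_i$ has the same law under $g_i$ as under $f_1$.

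For $i\ne j$, every point is at distance at least $\sqrt t/2$ from $x_i$ or from $x_j$. By \eqref{eq:shell} and \eqref{eq:fixed},
\[
\int_{d(x_i,\cdot)\ge\sqrt t/2}w_i^2f_0\,d\nu\le Ct^{n+1/2}.
\]
The Cauchy--Schwarz inequality then gives $\int|w_iw_j|f_0\,d\nu\le Ct^{n+1/4}$.

Let $\Lambda=M^{-1}\sum_i\prod_{l=1}^N(1+w_i(X_l))$ be the likelihood ratio of the mixture $M^{-1}\sum_ig_i^{\otimes N}$ against $f_0^{\otimes N}$. Then
\[
\E_{f_0}\Lambda^2=\frac1{M^2}\sum_{i,j}\Big(1+\int w_iw_jf_0\,d\nu\Big)^N
\le\frac{N^{Ca}}{M}+\exp\big(Cat^{1/4}\log N\big).
\]
Choose $a$ with $Ca<1/(2n)$. The right-hand side then tends to $1$. Since $\E_{f_0}\Lambda=1$, the total variation distance between the mixture and $f_0^{\otimes N}$ tends to $0$.

Set $\Delta=c_1t/2$, $E_i=\{\hat f_N(x_i)\ge f_0(x_i)+\Delta\}$ and $E=\bigcup_iE_i$. The event $E_i$ depends only on the distances from $x_i$. Since $f_1(x_i)\ge f_0(x_i)+2\Delta$,
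\[
\Pr\nolimits_{f_1}\big(\|\hat f_N-f_1\|_\infty<\Delta\big)\le\Pr\nolimits_{f_1}(E_i)=\Pr\nolimits_{g_i}(E_i)\le\Pr\nolimits_{g_i}(E).
\]
The average of the right-hand side over $i$ is
\[
\Pr\nolimits_{f_0}(E)+o(1)\le\Pr\nolimits_{f_0}\big(\|\hat f_N-f_0\|_\infty\ge\Delta\big)+o(1).
\]
This proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Integration over a translated orthant gives $Z_h(x)\ge ch^p$. By \eqref{eq:volume},
\begin{equation}\label{eq:firstmoment}
\int d(x,y)e^{-d(x,y)^2/(2h^2)}\,d\nu(y)\le Ch^{p+1}.
\end{equation}
Since $K_2(x\mid\cdot,h)$ integrates to one and $f$ is Lipschitz, the bias is at most $Ch$. Since $K_2\le Ch^{-p}$ and $f\le C_0$, the variance is at most $C/(Nh^p)$. This proves the first bound.

For the second bound, \eqref{eq:firstmoment} shows that $Z_h$ is $Ch^{p-1}$-Lipschitz. Hence $K_2$ is $Ch^{-p-1}$-Lipschitz in $x$. The ball $|x|\le2N^2$ has an $h^{p+2}$-net with at most $N^C$ points. Bernstein's inequality and a union bound over this net give
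\[
\E_f\sup_{|x|\le2N^2}|\hat f_{N,h}(x)-\E_f\hat f_{N,h}(x)|
\le C\bigg(h+\sqrt{\frac{\log N}{Nh^p}}+\frac{\log N}{Nh^p}\bigg)\le Ch .
\]
For $|x|>2N^2$, we have $K_2(x\mid y,h)\le Ch^{-p}\big(e^{-N^4/2}+\mathbf 1\{|y|>N^2\}\big)$. By Markov's inequality, the expectation of this envelope is at most $Ch^{-p}N^{-2}\le Ch$. This controls the stochastic term outside the ball.
\end{proof}

\section{Proof of Results in Section \ref{sec:integrated}}\label{app:integrated}

We construct a polynomial satisfying \eqref{eq:blindP} for every $\xi$ in a set of positive measure, and then integrate the bound of Lemma~\ref{lem:lecam}.

\subsection{Cancellation on a product of spiders}

Let $k$ and $l$ satisfy \eqref{eq:admissible}, and put $M=\binom k{2l}$. Then $2(M-l)>p/2$, so $2(M-l)\ge\kappa$. For $\alpha\in(0,1)^k$ and $S\subseteq\{1,\ldots,k\}$, write
\[
\xi_\alpha=(\alpha_1e_1,\ldots,\alpha_ke_1)\in\T_3^k,\qquad v_S=\sum_{i\in S}\alpha_i^2 .
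\]
The numbers $v_S$ are distinct when $\alpha_i^2$ is proportional to $2^i$. We can therefore fix a closed cube $I\subset(0,1)^k$ of positive volume on which they are distinct and $|\alpha|\le1$.

\begin{lemma}\label{lem:product}
For every $\alpha\in I$, there is a homogeneous polynomial $P(t,y)$ of degree $k$ that satisfies $P(1,\xi_\alpha)=1$ and \eqref{eq:blindP} with $\xi=\xi_\alpha$. Its coefficients are bounded uniformly on $I$.
\end{lemma}

\begin{proof}
For $\gamma>0$, let $\mu_\gamma(da)=a^{\gamma-1}\,da/\Gamma(\gamma)$ on $(0,\infty)$. Recall that $\mu_\gamma*\mu_{\gamma'}=\mu_{\gamma+\gamma'}$. On a single spider, for $\tau>0$ and $\varphi\in C_c^\infty(\R)$,
\begin{align*}
\int\varphi\big(d(\tau e_1,y)^2\big)A(y)\,d\nu(y)&=\int_\R\varphi\big((s-\tau)^2\big)\,s\,ds=\sqrt\pi\,\tau\int\varphi\,d\mu_{1/2},\\
\int\varphi\big(d(\tau e_1,y)^2\big)\big(\tau-\langle e_1,y\rangle\big)\,d\nu(y)&=\int_0^\infty\varphi\big((\tau+s)^2\big)(\tau+s)\,ds=\frac12\int\varphi(a+\tau^2)\,\mu_1(da).
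\end{align*}
In the second identity, the first two legs form a line, whose contribution vanishes by symmetry.

For $y=(y^{(1)},\ldots,y^{(k)})$, define
\[
P_S(t,y)=\prod_{i\notin S}\frac{A(y^{(i)})}{\sqrt\pi\,\alpha_i}\ \prod_{i\in S}2\big(t\alpha_i-\langle e_1,y^{(i)}\rangle\big).
\]
This polynomial is homogeneous of degree $k$. It vanishes at $y=t\xi_\alpha$ unless $S=\emptyset$, and $P_\emptyset(1,\xi_\alpha)=\pi^{-k/2}$. Squared distances add over the factors, so Fubini's theorem gives
\begin{equation}\label{eq:PS}
\int\varphi\big(d(t\xi_\alpha,y)^2\big)P_S(t,y)\,d\nu(y)=t^{k-|S|}\int\varphi(a+t^2v_S)\,\mu_{(k+|S|)/2}(da).
\end{equation}

There are $M>l$ sets of size $2l$, and their values $v_S$ are distinct. The Vandermonde system
\[
\sum_{|S|=2l}c_Sv_S^{\,j}=(-1)^l\,l!\,\mathbf 1\{j=l\},\qquad j=0,\ldots,M-1,
\]
therefore has a unique solution. It is continuous in $\alpha$, and hence bounded on $I$.

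Put $\Psi(s)=\int\varphi(a+s)\,\mu_{k/2+l}(da)$. Taylor's theorem, followed by $l$ integrations by parts, gives
\[
\sum_{|S|=2l}c_S\Psi(t^2v_S)=(-1)^lt^{2l}\Psi^{(l)}(0)+O(t^{2M})=t^{2l}\int\varphi\,d\mu_{k/2}+O(t^{2M}).
\]
Now set
\[
P=\pi^{k/2}\Big(P_\emptyset-\sum_{|S|=2l}c_SP_S\Big).
\]
Then $P(1,\xi_\alpha)=1$. By \eqref{eq:PS}, the terms of order $t^k$ in \eqref{eq:blindP} cancel, and the remainder is $O(t^{k+2(M-l)})=O(t^{k+\kappa})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:integrated}}

Since $2k+1\le n$, there is a rooted tree on $n$ taxa in which $k$ vertices have three children and all other internal vertices have two. Its star is $\R_{\ge0}^F\times\T_3^k$ with $|F|=p-k$. Put
\[
t=N^{-1/(p+2k)},\qquad B_t=\{(z,t\xi_\alpha):z\in[1,2]^F,\ \alpha\in I\}.
\]
This box lies in one maximal orthant and in the ball $|x|\le2\sqrt n$. Its measure is $t^k$ times the volume of $I$.

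By Lemmas~\ref{lem:spiders} and~\ref{lem:product}, for each $x\in B_t$ there is $u\in V$ with
\[
\|u\|_2\le C,\qquad u(x)\ge ct^k,\qquad N\|u\|_x^2\le C,
\]
where the constants do not depend on $x$ or $N$. Applying Lemma~\ref{lem:lecam} to a small constant multiple of $u$ gives
\[
\int\E_f|\hat f_N(x)-f(x)|^q\,d\Pi(f)\ge ct^{kq}\qquad(x\in B_t).
\]
The perturbation $u$ varies with $x$, but the prior $\Pi$ does not. We may therefore integrate over $B_t$ and apply Tonelli's theorem. The resulting lower bound is $ct^{(q+1)k}=cN^{-(q+1)k/(p+2k)}$. \qed

\end{document}
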